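# Features Seen Once Decide Whether Least Squares Has a Double Descent Peak

Claude

*Autonomous unpublished manuscript*

## Abstract

With dense features, the test error of minimum-norm least squares blows up when the number of samples equals the number of features. Known proofs need moment or full-rank assumptions, and these fail when each sample has only a few active features. We determine the limiting risk in this sparse setting, for independent signed features with any bounded frequency profile and at every ratio of samples to features. The risk has a divergent peak if and only if, at some training set size, a fresh sample contains on average at least one feature that has been seen exactly once. A one-dimensional variational problem locates all the peaks. For equally frequent features the threshold is $e$ active features per sample, while unequal frequencies can remove the peak or create arbitrarily many. The results hold for the exact pseudoinverse, through a new bound on the small singular values of random matrices of constant average degree.

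## 1 Introduction

Double descent (Belkin et al., 2019) is best understood for linear regression. With $n$ samples and $d$ dense features, the risk of the minimum-norm solution has a finite limit when $n/d\to t\ne1$ and diverges at $t=1$ (Hastie et al., 2022). The peak is very robust: Holzmüller (2021) proved that it occurs in expectation whenever the design matrix has full rank almost surely.

Words, tags and product identifiers are not of this kind. Each sample activates a handful of features, and a typical feature occurs in a handful of samples. The standardized entries then have fourth moments of order $d$. The design matrix also has a left kernel and a right kernel of linear dimension at every aspect ratio, so no sample size separates fitting all the labels from identifying all the coefficients. Existing theory leaves a basic question open: *does least squares with sparse features have a double descent peak, and if so, where?*

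We answer this question for independent signed features whose frequencies are $O(1/d)$.

### 1.1 Our results

Let feature $j$ be active with probability $p_j$. After $md$ training samples, the expected number of features of a fresh sample that have been seen exactly once is asymptotically
$$\theta(m)=\sum_j p_j\cdot (md\,p_j)\,e^{-md\,p_j}.$$

**Theorem 1 (Informal).** *Suppose the labels are noisy. As $n/d\to t$, the risk of minimum-norm least squares converges in probability. The limit is finite except at finitely many explicit values of $t$, where it is infinite. Such a value exists if and only if $\max_m\theta(m)\ge1$.*

With $s$ equally frequent active features per sample, $\max_m\theta(m)=s/e$. Under a Zipf law there may be no peak even when $s$ is very large. With several frequency scales there can be arbitrarily many peaks, although Gaussian features with the same covariance have only one.

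The difficult part is finiteness. Local limit theory describes all but $o(d)$ of the singular values, whereas one singular value much smaller than $d^{-1/2}$ would make the risk diverge. We must rule out such values while allowing linearly many exact zeros. To do so, we set aside the rows and columns that are far from the span of the others, and show that the rest of the matrix breaks into small pieces.

### 1.2 Related Works

**Double descent.** Hastie et al. (2022) compute the limiting risk under bounded-moment assumptions. Mei and Montanari (2022) treat random features and send the ridge penalty to zero after taking the high-dimensional limit. Chen et al. (2021) design feature distributions whose risk has prescribed ascents and descents as features are added. In our results the distribution is fixed, the sample size varies, and there is no penalty.

**Regression with sparse features.** We use the signed Bernoulli data model of Zhou, Ma and Ge (2026). They bound the risk by separating the well-determined features from a remainder with simple combinatorial structure. With label noise, they require that with high probability no training sample contains two rare features. We also use such a separation, in a regime where all features are rare and may form a giant connected component. Sous and Winer (2026) study scaling exponents for random-feature readouts of sparse inputs.

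**Sparse random matrices.** The constant $e$ is the leaf-removal threshold of Karp and Sipser (1981). Asymptotic rank is well understood (Bordenave, Lelarge and Salez, 2011; Coja-Oghlan et al., 2020). Our Lemma A.2 adapts the argument of Bordenave, Lelarge and Salez (2011, 2013).

The closest work is Coste and Salez (2021). They expand the resolvent of a Galton–Watson tree near zero, and show that extended states at zero emerge at average degree $e$ in the limiting Erdős–Rényi spectrum. Our divergence argument uses their expansion. The special case of divergence with equal frequencies, $t=1$ and $s>e$ already follows from their theorem and local convergence.

Results on the limiting spectrum cannot give an upper bound on the risk of the finite matrix. Polynomial invertibility bounds such as those of Basak and Rudelson (2017) require at least logarithmic degree. To our knowledge, Theorem 3 is the first bound at constant degree strong enough to control the risk.

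## 2 Preliminaries

**Notation.** We write $A^+$ for the pseudoinverse and $\|A\|_p$ for the Schatten $p$-norm. Limits are taken as $d\to\infty$. "With high probability" means with probability $1-o(1)$, and $O_P$ denotes boundedness in probability. Constants $C$ never depend on $d$.

**Data.** The entries of $X\in\mathbb R^{n\times d}$ are independent, with
$$\mathbb P(X_{ij}=1)=\mathbb P(X_{ij}=-1)=p_j/2,\qquad \mathbb P(X_{ij}=0)=1-p_j .$$
The labels are $y=X\beta+\xi$. Here $X,\beta,\xi$ are independent, and $\beta,\xi$ are centered with covariances $\tau^2I$ and $\sigma^2I$.

**Choice of parameters.** We let $n/d\to t\in(0,\infty)$ and $p_j=w_j/d$, where $0<w_j\le W$ for a constant $W\geq1$. The empirical distribution of the $w_j$ converges weakly to a probability measure $\nu$ on $(0,W]$. The mean number of active features tends to $s=\int w\,d\nu$.

**Algorithm and risk.** The estimator is $\hat\beta=X^+y$. For a fresh sample $x$,
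$$\mathbb E[\langle x,\hat\beta-\beta\rangle^2\mid X]=\tau^2B_d+\sigma^2V_d,$$
$$B_d=\sum_jp_j(I-X^+X)_{jj},\qquad V_d=\sum_jp_j\big((X^\top X)^+\big)_{jj}.$$
The variance term $V_d$ is the same if $\beta$ is deterministic.

**The graph of the data.** The matrix $H=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$ is the signed adjacency matrix of a bipartite graph with a sample side $\mathsf S$ and a feature side $\mathsf F$. Give every sample weight $1$. Vertices $v,v'$ on opposite sides are then adjacent with probability $w_vw_{v'}/d$.

Let $\mu_v$ be the spectral measure of $H$ at $v$. Put $\alpha_v=\mu_v(\{0\})$, which is the $v$-th diagonal entry of the projector onto $\ker H$. Then
$$B_d=\frac1d\sum_{j\in\mathsf F} w_j\alpha_j,\qquad V_d=\frac1d\sum_{j\in\mathsf F}w_j\int_{z\ne0}z^{-2}\,d\mu_j(z).\tag{1}$$

**The limiting tree.** Put $\nu_{\mathsf F}=\nu$ and $\nu_{\mathsf S}=t\delta_1$. In the limiting tree, a vertex of weight $w$ has children on the opposite side $\mathsf B$. Their weights form a Poisson process of intensity $ww'\,\nu_{\mathsf B}(dw')$. For a function $f$ of the rooted tree, let
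$$\langle f\rangle_{\mathsf A}=\int\mathbb E[f\mid\text{the root is on side }\mathsf A\text{ and has weight }w]\;\nu_{\mathsf A}(dw).$$
Let $\mu$ be the spectral measure at the root, and put $\alpha=\mu(\{0\})$ and $g^\lambda=\int\frac{\lambda}{\lambda+z^2}d\mu$ for $\lambda>0$. On the tree, a subscript $u$ refers to the subtree rooted at $u$. Lemma A.1 shows that $\mu$ is well defined and that
$$g^\lambda=\frac{\lambda}{\lambda+\sum_{u\text{ child of the root}}g^\lambda_u}.\tag{2}$$

## 3 Features seen once decide the peak

Define
$$K(m)=\int(1-e^{-mw})\,d\nu,\qquad \theta(m)=\int mw^2e^{-mw}\,d\nu,$$
$$\Psi_t(m)=m+m\log\frac tm-K(m)\qquad(m>0).$$
Here $K(m)$ is the limiting fraction of features seen in $md$ samples. We have
$$\Psi_t'(m)=\log\frac tm-K'(m),\qquad \Psi_t''(m)=\frac{\theta(m)-1}{m}.\tag{3}$$
Since $0<K'\le s$, the maximum of $\Psi_t$ is attained, and every stationary point lies in $[te^{-s},t]$. Let $m_-(t)$ and $m_+(t)$ be the smallest and largest maximizers.

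Call $t$ **regular** if $\Psi_t$ has a unique maximizer $m$ and $\theta(m)<1$. Otherwise call $t$ **critical**.

### 3.1 The risk curve

The first result gives the limiting risk at every aspect ratio.

**Theorem 2 (Test risk).** *For every $t>0$, in probability,*
$$B_d\to B(t):=\langle w\alpha\rangle_{\mathsf F},\qquad V_d\to V(t):=\lim_{\lambda\downarrow0}\frac{\langle w(g^\lambda-\alpha)\rangle_{\mathsf F}}{\lambda}\in[0,\infty].$$
*The limit $V(t)$ is finite if and only if $t$ is regular. In that case $V(t)\ge\theta(m)/(1-\theta(m))$, where $m$ is the maximizer. The function $V:(0,\infty)\to[0,\infty]$ is continuous.*

By continuity, $V$ tends to infinity on both sides of a critical point. The bias $B(t)$ is at most $s$ everywhere.

Finiteness at regular points comes from the next estimate.

**Theorem 3 (Small singular values).** *If $t$ is regular, then $\|X^+\|_p^p=O_P(d)$ for every $2\le p<3$. In particular, for every $\epsilon>0$, with high probability all nonzero singular values of $X$ exceed $d^{-1/3-\epsilon}$.*

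### 3.2 When a peak exists

The existence of a critical point can be read off from $\theta$ alone.

**Theorem 4 (Criterion).** *There are finitely many critical points. If $\theta(m)<1$ for all $m$, there are none. If $\theta(m_0)\ge1$, there is one in $[m_0,e^sm_0]$.*

The criterion has a simple interpretation. A feature seen once absorbs the whole error of its sample, including the errors in that sample's other coefficients. It then passes this error on to other samples that contain it. The quantity $\theta$ is the branching number of this process.

## 4 Proof idea for the singular value bound

Let $\rho_v$ be the squared distance from column $v$ of $H$ to the span of the other columns. For a feature, this is the squared distance from its column of $X$ to the span of the other columns of $X$. For a sample, the same holds with rows.

Given $\eta>0$, call $v$ **pinned** if $\rho_v\ge\eta^2$, and **loose** otherwise. Let $D_{\mathsf F}$ and $D_{\mathsf S}$ be the coordinate projections onto the pinned features and the pinned samples. Put
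$$M=D_{\mathsf F}X^+,\qquad L=X^+D_{\mathsf S},\qquad Y=(I-D_{\mathsf S})X(I-D_{\mathsf F}).$$

The row of $X^+$ belonging to a pinned feature has norm at most $1/\eta$. The first lemma shows that these rows are also close to orthogonal on average.

**Lemma 5 (Pinned part).** *For all $t,\eta>0$, we have $\mathbb E\|M\|_6^6+\mathbb E\|L\|_6^6\le Cd$.*

Now suppose that $t$ is regular with maximizer $m$. A vertex is typically pinned if one of its neighbors carries noticeable kernel mass once the vertex is removed. A feature of weight $w$ has no such neighbor with probability about $e^{-wm}$. For a sample this probability is about $m/t$.

Extending a loose path by one feature and one sample therefore multiplies the expected number of such paths by at most about
$$t\cdot\frac mt\int w^2e^{-wm}d\nu=\theta(m)<1.$$
The second lemma makes this calculation rigorous.

**Lemma 6 (Loose part).** *If $t$ is regular, there is $\eta>0$ for which the components $\mathcal C$ of the graph induced on the loose vertices satisfy the following.*

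1. *With high probability, each component contains at most one cycle.*
2. *For every integer $q\ge2$, we have $\sum_{\mathcal C}|\mathcal C|^q=O_P(d)$.*

Such components have pseudoinverses of size at most $|\mathcal C|$, which controls $Y^+$. An algebraic identity then bounds $X^+$ in terms of $L$, $M$, $X$ and $Y^+$. The details are in Appendix B.

## 5 Examples

**Corollary 7.**

1. *(Equal frequencies.) Let $p_j=s/d$. If $s<e$, there is no critical point. If $s\ge e$, the only critical point is $t=1$.*
2. *(Zipf–Mandelbrot law.) Let $p_j=c/(j+\epsilon d)$, so that $s=c\log(1+1/\epsilon)$. If $c\le1$, there is no critical point for any $\epsilon>0$. If $c>1$, there is one for every sufficiently small $\epsilon$.*
3. *(Several scales.) For every $k$, some profile with $k$ distinct frequencies has at least $k$ critical points.*

The second example shows that the number of active features does not determine whether a peak exists. The third shows that peaks need not occur at $n=d$.

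## 6 Conclusions

For sparse independent features, the divergences of the least squares risk are exactly the points where $\Psi_t$ has a tied or degenerate maximum. They exist exactly when $\max_m\theta(m)\ge1$.

The proof needs random signs and frequencies $O(1/d)$, so it does not cover a dense group of very common features. It does not give the growth rate of $V_d$ at a critical point. It also does not exclude bounded non-monotonicity of the risk when there is no critical point.

## A Proofs for the risk curve

### A.1 Proof overview

We use two lemmas about the limiting tree. Neither depends on Theorem 3. The first combines the local method of Bordenave and Lelarge (2010) with the integrality argument of Lück (1994).

**Lemma A.1 (Local limit).** *Almost surely there is a unique probability measure $\mu$ whose moments count the closed walks from the root of the tree. It is the weak limit of the root spectral measures of the truncated trees, and (2) holds.*

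*For either side $\mathsf A$, continuous $\varphi:[0,W]\times\mathbb R\to\mathbb R$ and bounded continuous $f$, we have in probability*
$$\frac1d\sum_{v\in\mathsf A}\varphi\Big(w_v,\int f\,d\mu_v\Big)\to\Big\langle\varphi\Big(w,\int f\,d\mu\Big)\Big\rangle_{\mathsf A},\qquad \frac1d\sum_{v\in\mathsf A}\varphi(w_v,\alpha_v)\to\langle\varphi(w,\alpha)\rangle_{\mathsf A}.$$

Put $a=\int z^{-2}d\mu\in(0,\infty]$, with $a=\infty$ whenever $\alpha>0$. As $\lambda\downarrow0$, we have $g^\lambda\downarrow\alpha$ and $g^\lambda/\lambda\uparrow a$. Thus (2) gives
$$a=\frac1{\sum_u\alpha_u},\qquad \alpha=\frac1{1+\sum_ua_u},\tag{4}$$
with the conventions $1/0=\infty$ and $1/\infty=0$.

**Lemma A.2 (Support of the kernel).** *We have*
$$\langle w\mathbf 1\{\alpha>0\}\rangle_{\mathsf S}=m_-,\qquad\langle w\mathbf 1\{\alpha>0\}\rangle_{\mathsf F}=K'(m_+).$$
*For a feature root of weight $w$, we have $\mathbb P(a=\infty)=e^{-wm_-}$ and $\mathbb P(\alpha>0)=e^{-wm_+}$.*

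### A.2 Proof of main results

**Proof of Theorem 2.** The convergence of $B_d$ follows from (1) and Lemma A.1. By monotone convergence, $V(t)=\langle w\int_{z\ne0}z^{-2}d\mu\rangle_{\mathsf F}$.

Let $f_\epsilon(z)=z^2/\max(z^2,\epsilon^2)^2$. This function is bounded and continuous, and it increases to $z^{-2}\mathbf 1\{z\ne0\}$ as $\epsilon\downarrow0$. By Lemma A.1,
$$V_d\ \ge\ V_d^\epsilon:=\frac1d\sum_jw_j\int f_\epsilon\,d\mu_j\ \to\ \Big\langle w\int f_\epsilon\,d\mu\Big\rangle_{\mathsf F}.\tag{5}$$
The right side increases to $V(t)$. In particular, $V_d\to\infty$ in probability whenever $V(t)=\infty$.

*Regular points.* By Theorem 3,
$$0\le V_d-V_d^\epsilon\le \frac Wd\,\epsilon^{1/2}\,\|X^+\|_{5/2}^{5/2}=\epsilon^{1/2}O_P(1),$$
where the $O_P(1)$ factor does not depend on $\epsilon$. Hence $V_d=O_P(1)$, so $V(t)<\infty$ by (5). Letting $\epsilon\downarrow0$ gives $V_d\to V(t)$.

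*Several maximizers.* Suppose $m_-<m_+$. By Lemma A.2, a feature root has $\alpha=0$ and $a=\infty$ with probability $e^{-wm_-}-e^{-wm_+}>0$. On this event $\int_{z\neq0}z^{-2}d\mu=\infty$, so $V(t)=\infty$.

*A unique maximizer $m$.* Put $A=\langle wa\mathbf 1\{a<\infty\}\rangle_{\mathsf F}\le V(t)$. By (4), a sample root has $\alpha>0$ exactly when no child has $a_u=\infty$. This event has probability $m/t$ and is independent of the Poisson process of the other children. So for a sample root,
$$\mathbb E[\alpha^{-1};\alpha>0]=\frac mt(1+A).$$
If a feature root has exactly one child $u$ with $\alpha_u>0$, then $a=1/\alpha_u$. Keeping only this event gives
$$A\ \ge\ \int w\cdot wt\,e^{-wm}\cdot\frac mt(1+A)\,d\nu=\theta(m)(1+A).$$
If $\theta(m)<1$, this is the stated lower bound. If $\theta(m)\geq1$, it forces $A=\infty$. So $V(t)=\infty$ at every critical point.

*Continuity.* Let $t_l\to t$, and fix a metric on $[0,\infty]$. Choose $d_l\uparrow\infty$ so that, with $n=\lfloor t_ld_l\rfloor$, the variable $V_{d_l}$ is within $1/l$ of $V(t_l)$ with probability at least $1-1/l$. Along this sequence $n/d_l\to t$, so $V_{d_l}\to V(t)$ in probability. Hence $V(t_l)\to V(t)$. ∎

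**Proof of Theorem 4.** Let $t<t'$ have maximizers $m$ and $m'$. Adding the two optimality inequalities gives $(m'-m)\log(t'/t)\ge0$. Also $m\ne m'$, because $t=me^{K'(m)}$ and $t'=m'e^{K'(m')}$. So the intervals $[m_-(t),m_+(t)]$ are pairwise disjoint.

If $t$ is critical, its interval contains a zero of $\theta-1$. For several maximizers this follows from Rolle's theorem and (3). For a unique maximizer it follows from $\Psi_t''(m)\le0$. The function $\theta$ is analytic and tends to $0$ at both $0$ and $\infty$, so $\theta-1$ has finitely many zeros. This proves the first two claims.

Now let $\theta(m_0)\ge1$, and suppose that every $t\in[m_0,e^sm_0]$ is regular. The unique maximizer $m(t)\in[te^{-s},t]$ is then continuous in $t$. It is at most $m_0$ at the left endpoint and at least $m_0$ at the right endpoint. So $m(t)=m_0$ for some $t$, which contradicts regularity. ∎

**Proof of Corollary 7.**

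*Item 1.* Here $\theta(m)=s^2me^{-sm}$, with maximum $s/e$. This settles $s<e$.

Let $s\ge e$ and $t=1$. The map $m\mapsto\bar m=e^{-sm}$ is an involution on the stationary points. At these points $\Psi_1(m)=m+\bar m+sm\bar m-1$, which is symmetric in $m$ and $\bar m$. A unique maximizer must therefore satisfy $m=\bar m$. Then $sm\,e^{sm}=s\ge e$, so $\theta(m)=(sm)^2\ge1$. Thus $t=1$ is critical.

For uniqueness we use the disjoint intervals from the previous proof. If $s=e$, then $\theta-1$ has only one zero. If $s>e$, it has two zeros. Neither can be a maximizer, because $\Psi_t''$ changes sign there. So a critical $t$ has two maximizers with a local minimizer between them, and its interval contains both zeros.

*Item 2.* Integration gives $\theta(m)=c\,(e^{-mc/(1+\epsilon)}-e^{-mc/\epsilon})<c$. Moreover, $\theta(\sqrt\epsilon)\to c$ as $\epsilon\to0$.

*Item 3.* Take $\nu=\sum_{l=1}^k\pi_l\delta_{3/\pi_l}$ with $\pi_l\propto e^{-4kl}$. Then $s=3k$ and $\theta(\pi_l/3)\ge3/e>1$. The $k$ intervals given by Theorem 4 are disjoint. ∎

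### A.3 Detailed proofs

**Proof of Lemma A.1.** A closed walk of length $2k$ has at most $(2k)^{2k}$ patterns of repeated vertices. Each pattern has at most $C^k$ embeddings in the tree in expectation. By Markov's inequality and Borel–Cantelli, the $2k$-th moment is almost surely at most $(C'k)^{2k}$ for large $k$. This implies Carleman's condition.

A closed walk in a tree uses every edge an even number of times, so signs do not affect these moments. By the method of moments, $\mu$ exists and is the limit of the root spectral measures of any finite signed graphs converging locally to the tree. Formula (2) holds on finite trees by the Schur complement formula, and it passes to the limit.

We use the standard local convergence of inhomogeneous random graphs (van der Hofstad, 2024, Chapter 3). It states that the weighted neighborhoods of any fixed radius around two independent uniform vertices of a side converge jointly to those of two independent copies of the tree. The first limit in the lemma follows by computing the mean and the variance.

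The product of the nonzero eigenvalues of the integer matrix $H$ is a nonzero integer. Hence the number $N_\epsilon$ of eigenvalues with $0<|z|\le\epsilon<1$ satisfies
$$N_\epsilon\log(1/\epsilon)\le\sum_z\log^+|z|\le\|H\|_2^2 .$$
Taking $\epsilon=\lambda^{1/4}$ and using $\mathbb E\|H\|_2^2\le Cd$, we obtain
$$\mathbb E\,\frac1d\sum_v\Big(\int\frac{\lambda\,d\mu_v}{\lambda+z^2}-\alpha_v\Big)\le\frac{C}{\log(1/\lambda)}+C\sqrt\lambda .$$
Each summand is nonnegative, and $g^\lambda\downarrow\alpha$ on the tree. The second limit now follows from the first by uniform continuity of $\varphi$ on $[0,W]\times[0,1]$. ∎

**Proof of Lemma A.2.** Fix a side $\mathsf A$, with opposite side $\mathsf B$. Let $K_{\mathsf A}(u)=\int(1-e^{-uw})d\nu_{\mathsf A}$, and define $K_{\mathsf B}$ in the same way. Call $(x,y)$ a *fixed pair* if $x=K_{\mathsf A}'(y)$ and $y=K_{\mathsf B}'(x)$. Put
$$r(x,y)=K_{\mathsf A}(y)+K_{\mathsf B}(x)-xy .$$
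The fixed pairs correspond to the stationary points $m$ of $\Psi_t$. They are $(m,K'(m))$ when $\mathsf A=\mathsf S$, and $(K'(m),m)$ when $\mathsf A=\mathsf F$. In both cases $r=t-\Psi_t(m)$.

Let $x_*=\langle w\mathbf 1\{\alpha>0\}\rangle_{\mathsf A}$ and $y_*=K'_{\mathsf B}(x_*)$. By (4) and Poisson thinning, a $\mathsf B$-root of weight $w$ has $a=\infty$ with probability $e^{-wx_*}$. Likewise an $\mathsf A$-root has $\alpha>0$ with probability $e^{-wy_*}$. So $(x_*,y_*)$ is a fixed pair.

Since $K'$ is strictly decreasing, it suffices to prove the following: $(x_*,y_*)$ minimizes $r$ among fixed pairs, and has the smallest first coordinate among the minimizers.

*The two-step map.* Let $\zeta=(\zeta^w)$ be a family of laws on $[0,1]$, indexed by the weights on side $\mathsf A$. Give the grandchildren of an $\mathsf A$-root independent values with these laws. For a child $u$ of the root, let $S_u$ be the sum of the values of its children. Define $\mathcal T_\lambda\zeta$ to be the family of laws of
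$$\Big(1+\sum_u\frac1{\lambda+S_u}\Big)^{-1}.$$
This map is stochastically increasing in $\zeta$ and in $\lambda\ge0$. By (4), the laws of $\alpha$ are fixed by $\mathcal T_0$. By Lemma A.1, $\mathcal T_\lambda^k1\to g^\lambda$ in law for $\lambda>0$.

*A bound on the mean.* Suppose that $\mathbb P(\zeta^w>0)=e^{-wy}$ for a fixed pair $(x,y)$. Then $\zeta'=\mathcal T_0\zeta$ has the same property. Suppose also that $\zeta'\le\zeta$ stochastically.

Let $\phi(z,S)=z/(z+S)$ for $S>0$, and $\phi(z,0)=0$. Let $S^{w'}$ denote an independent copy of $S_u$ for a child of weight $w'$. On $\{\zeta'>0\}$ we have $1-\zeta'=\zeta'\sum_uS_u^{-1}$. The Mecke formula for the children of the root gives
$$\begin{aligned}\langle(1-\zeta')\mathbf 1\{\zeta'>0\}\rangle_{\mathsf A}&=\iint ww'\,\mathbb E\,\phi(\zeta'^{\,w},S^{w'})\,\nu_{\mathsf A}(dw)\,\nu_{\mathsf B}(dw')\\&\le\iint ww'\,\mathbb E\,\phi(\zeta^{w},S^{w'})\,\nu_{\mathsf A}(dw)\,\nu_{\mathsf B}(dw').\end{aligned}$$
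Apply the Mecke formula again, now to the children of a $\mathsf B$-vertex. The last integral over $w$ becomes the probability that $S^{w'}$ has at least two positive terms, which is $1-e^{-w'x}-w'xe^{-w'x}$. Its $\nu_{\mathsf B}$-integral is $K_{\mathsf B}(x)-xy$.

Write $|\nu_{\mathsf A}|$ for the total mass of $\nu_{\mathsf A}$. Since $\langle\mathbf 1\{\zeta'>0\}\rangle_{\mathsf A}=|\nu_{\mathsf A}|-K_{\mathsf A}(y)$, we conclude that
$$\langle\zeta'\rangle_{\mathsf A}\ge|\nu_{\mathsf A}|-r(x,y),\tag{6}$$
with equality when $\zeta'=\zeta$. In particular, $\langle\alpha\rangle_{\mathsf A}=|\nu_{\mathsf A}|-r(x_*,y_*)$.

*Comparison.* Take any fixed pair $(x,y)$. Start from $\zeta_0^w=\mathrm{Bernoulli}(e^{-wy})$ and put $\zeta_k=\mathcal T_0^k\zeta_0$. Then $\zeta_1\le\zeta_0$, so the sequence decreases to a limit $\zeta_\infty$. By (6), $\langle\zeta_\infty\rangle_{\mathsf A}\ge|\nu_{\mathsf A}|-r(x,y)$.

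Also $\zeta_k\le\mathcal T_\lambda^k1$. Letting $k\to\infty$ and then $\lambda\downarrow0$ gives $\zeta_\infty\le\alpha$ stochastically. Therefore $r(x_*,y_*)\le r(x,y)$.

If equality holds, then $\zeta_\infty^w$ and $\alpha$ have the same law for almost every $w$. Since $\mathbb P(\zeta_\infty^w>0)\le e^{-wy}$, this gives $x_*\le x$. ∎

## B Proofs for the singular value bound

### B.1 Proof of main result

**Proof of Theorem 3.** Take $\eta$ from Lemma 6. Let $\Pi_1=X^+X$ and $\Pi_2=XX^+$, both orthogonal projectors. Start from
$$X=D_{\mathsf S}X+XD_{\mathsf F}-D_{\mathsf S}XD_{\mathsf F}+YY^+Y,$$
and multiply by $X^+$ on both sides. We have $X^+Y=(\Pi_1-LX)(I-D_{\mathsf F})$ and $YX^+=(I-D_{\mathsf S})(\Pi_2-XM)$. Since $(I-D_{\mathsf F})Y^+(I-D_{\mathsf S})=Y^+$, this gives
$$X^+=L\Pi_2+\Pi_1M-LXM+(\Pi_1-LX)\,Y^+\,(\Pi_2-XM).\tag{7}$$

Fix an even integer $q$. A closed walk that visits $k$ vertices uses at least $k-1$ distinct edges. Counting closed walks of length $q$ therefore gives $\mathbb E\|X\|_q^q\le Cd$.

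Up to permutations, $Y$ is block diagonal, with one block $Y_{\mathcal C}$ for each loose component. A graph with at most one cycle has at most two perfect matchings. So, on the event in item 1 of Lemma 6, every minor of $Y_{\mathcal C}$ is an integer of absolute value at most $2$.

Invert a largest nonsingular submatrix of $Y_{\mathcal C}$ and pad the inverse with zeros. The resulting matrix $G$ satisfies $Y_{\mathcal C}GY_{\mathcal C}=Y_{\mathcal C}$. The submatrix has order at most $|\mathcal C|/2$, so Cramer's rule gives $\|G\|_2\le|\mathcal C|$. Since $Y_{\mathcal C}^+=(Y_{\mathcal C}^+Y_{\mathcal C})G(Y_{\mathcal C}Y_{\mathcal C}^+)$, we get
$$\|Y^+\|_q^q\le\sum_{\mathcal C}|\mathcal C|^q=O_P(d).$$

The normalized norms $d^{-1/p}\|\cdot\|_p$ satisfy Hölder's inequality, and they increase with $p$ on matrices of rank at most $d$. Apart from projectors, each term of (7) is a product of some of the five factors $L,X,Y^+,X,M$. By Lemma 5 and the bounds above, each term has normalized norm $O_P(1)$ when $1/p=1/3+3/q$. Taking $q$ large covers every $p<3$. ∎

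### B.2 Detailed proofs

**Proof of Lemma 5.** We bound $M$. We use only that the columns $X_j$ are independent, with $\mathbb EX_jX_j^\top\preceq(W/d)I$ and $\mathbb E\|X_j\|^4\le C$. The rows have the same properties, so the same proof bounds $L$.

Put $T=\eta^{-2}$. Let $\chi$ equal $1$ on $[0,T]$, equal $0$ on $[2T,\infty]$, and be linear in between. Set
$$Z_{ab}=\chi(1/\rho_a)\,\chi(1/\rho_b)\,\big((X^\top X)^+\big)_{ab}.$$
Then $Z\succeq0$ and $MM^\top=D_{\mathsf F}ZD_{\mathsf F}$, so it suffices to show $\mathbb E\operatorname{tr}Z^3\le Cd$.

Suppose $\rho_a>0$, and let $r_a$ be the residual of $X_a$ after projecting out the other columns. The vector $r_a/\rho_a$ lies in the column space of $X$ and satisfies $X^\top r_a/\rho_a=e_a$. It is therefore row $a$ of $X^+$. In particular, $Z_{aa}\le2T$ always.

For a set $J$ of two or three features, let $\Pi$ project onto the orthogonal complement of the columns outside $J$. It is independent of the columns in $J$. Put $\Gamma_{ab}=X_a^\top\Pi X_b$ for $a,b\in J$, and note that $\rho_a\le\Gamma_{aa}$.

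The matrix $\Gamma$ is invertible exactly when $\rho_a>0$ for all $a\in J$. In that case the vectors $r_a/\rho_a$ are the dual basis of the vectors $\Pi X_a$. So the $J\times J$ block of $(X^\top X)^+$ is $N=\Gamma^{-1}$, and $N_{aa}=1/\rho_a$.

*Repeated indices.* For $J=\{a,b\}$ we have $N_{ab}=-\Gamma_{ab}N_{bb}/\Gamma_{aa}$. Thus $|Z_{ab}|\le4T^2|\Gamma_{ab}|$ and $\mathbb EZ_{ab}^2\le C/d$. The terms of $\operatorname{tr}Z^3$ with a repeated index sum to at most $6T\sum_{a,b}Z_{ab}^2$, which has expectation $O(d)$.

*Distinct indices.* Label the three features $1,2,3$. Let $\psi(u)=\chi(1/u)^2/u^2$ with $\psi(0)=0$, so that $0\le\psi\le4T^2$. Put
$$f=Z_{12}Z_{23}Z_{31},\qquad f_0=-\Gamma_{12}\Gamma_{23}\Gamma_{31}\prod_{a=1}^3\psi(\Gamma_{aa}).$$
We claim that
$$|f-f_0|\le C\big(\Gamma_{12}^2\Gamma_{13}^2+\Gamma_{12}^2\Gamma_{23}^2+\Gamma_{13}^2\Gamma_{23}^2\big).\tag{8}$$

If some $\Gamma_{aa}\le1/(2T)$, then $f=f_0=0$. Otherwise, relabel so that $\gamma:=|\Gamma_{12}|\ge h:=\max(|\Gamma_{13}|,|\Gamma_{23}|)$. When $\Gamma$ is invertible,
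$$N_{ab}=-\frac{\Gamma_{ab}N_{bb}+\Gamma_{ac}N_{cb}}{\Gamma_{aa}}\qquad\text{for }\{a,b,c\}=\{1,2,3\}.\tag{9}$$
If the entries of $N$ are $O(1)$, then (9) gives $N_{12}=O(\gamma)$ and $N_{31},N_{32}=O(h)$. This applies whenever $f\ne0$. Hence both $f$ and $f_0$ are $O(\gamma h^2)$, which proves (8) for $\gamma\ge1/(8T)$.

If $\gamma<1/(8T)$, then $\Gamma\succeq I/(4T)$, so the entries of $N$ are $O(1)$. The diagonal of $\Gamma N=I$ gives $N_{aa}=1/\Gamma_{aa}+O(\gamma^2)$. Substituting into (9) gives
$$N_{12}=-\frac{\Gamma_{12}}{\Gamma_{11}\Gamma_{22}}+O(\gamma^2),\qquad N_{3b}=-\frac{\Gamma_{3b}}{\Gamma_{33}\Gamma_{bb}}+O(\gamma h)\quad(b=1,2).$$
Since $\chi$ is Lipschitz, $f=f_0+O(\gamma^2h^2)$. This proves (8).

By independence, $\mathbb E\,\Gamma_{12}^2\Gamma_{13}^2\le(W/d)^2\,\mathbb E\|X_1\|^4=O(d^{-2})$, and likewise for the other two terms in (8). Next, let
$$\Sigma_a=\mathbb E[\psi(\Gamma_{aa})X_aX_a^\top\mid\Pi],\qquad\text{so that}\quad 0\preceq\Sigma_a\preceq(4T^2W/d)\,I.$$
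Then $\mathbb E[f_0\mid\Pi]=-\operatorname{tr}(\Sigma_1\Pi\Sigma_2\Pi\Sigma_3\Pi)=O(n/d^3)$. So $\mathbb Ef=O(d^{-2})$, and summing over triples gives $O(d)$. ∎

**Proof of Lemma 6.** Let $m$ be the maximizer, and put $x_{\mathsf S}=m$ and $x_{\mathsf F}=K'(m)$. For a vertex $v$ whose opposite side is $\mathsf B$, define
$$\pi_v=e^{-w_vx_{\mathsf B}}+\delta .$$
We have $e^{-x_{\mathsf F}}=m/t$ and $\theta(m)<1$. We can therefore fix $\delta\in(0,1)$ so that
$$\kappa_0:=t\Big(\frac mt+\delta\Big)\int w^2(e^{-wm}+\delta)\,d\nu<1 .$$
Next fix $\omega\in(0,1/2)$ so small that $b:=(e/(2\omega\delta))^{2\omega}$ satisfies $b^2\kappa_0<1$. Fix $\delta'>0$ with $e^{2W\delta'}\le1+\delta/2$.

By Lemmas A.1 and A.2, there is $\eta>0$ such that the following event $\mathcal E$ holds with high probability:
$$\frac1d\sum_{v\in\mathsf A}w_v\mathbf 1\{\alpha_v\ge6\eta^2\}\ge x_{\mathsf A}-\delta'\qquad\text{for both sides }\mathsf A.\tag{10}$$

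**Step 1: a product bound.** Let $U$ be a set of $k\le\log^3d$ vertices, and let $E$ be a set of possible edges inside $U$. We show that for large $d$, uniformly in $U$ and $E$,
$$\mathbb P(\mathcal E,\ \text{all of }E\text{ present},\ \text{all of }U\text{ loose})\le2\prod_{vv'\in E}\frac{w_vw_{v'}}d\prod_{v\in U}b\,\pi_v.\tag{11}$$

Let $H'$ be $H$ with the rows and columns in $U$ deleted. Let $\Pi'$ be the projector onto $\ker H'$, padded with zeros. Both $\ker H$ and the padded $\ker H'$ contain $\{f\in\ker H:f_U=0\}$ with codimension at most $k$. So their projectors differ by at most $2k$ in trace norm.

On $\mathcal E$, the diagonal of $\Pi'$ therefore satisfies (10) with $5\eta^2$ and $2\delta'$ in place of $6\eta^2$ and $\delta'$. This weaker property depends only on $H'$. Condition on any $H'$ that has it.

For $v\in U$, let $z_v$ be column $v$ of $H$ with its $U$-coordinates set to zero, and let $u_v=\Pi'z_v$. The $u_v$ are independent of each other and of the edges inside $U$. They satisfy $\mathbb Eu_vu_v^\top\preceq(W/d)I$. The projector $\Pi'$ annihilates every column of $H$ outside $U$, so
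$$\sqrt{\rho_v}\ge\operatorname{dist}\big(u_v,\operatorname{span}\{u_{v'}:v'\in U\setminus\{v\}\}\big).\tag{12}$$

The probability that $z_v$ vanishes on every coordinate $l$ with $\Pi'_{ll}\ge5\eta^2$ is at most $e^{-w_v(x_{\mathsf B}-2\delta')}\le\pi_v-\delta/2$. The off-diagonal part of $z_v^\top\Pi'z_v$ has second moment at most $2(W/d)^2\operatorname{tr}\Pi'=O(1/d)$. Hence, for large $d$,
$$\mathbb P(\|u_v\|<2\eta)\le\pi_v.\tag{13}$$

Given an ordering of $U$, call $v$ a *hit* if the projection of $u_v$ onto the span of its predecessors has norm at least $\eta/(3\sqrt k)$. Fix an ordering and condition on the predecessors of $v$. By Markov's inequality, $v$ is a hit with probability at most $9Wk^2/(\eta^2d)\le d^{-1/2}$. So the probability that some ordering has more than $\omega k$ hits is at most
$$k!\,2^kd^{-\omega k/2}\le\delta^k\le\prod_{v\in U}\pi_v .$$

Suppose that no ordering has more than $\omega k$ hits and that all of $U$ is loose. By (12) and Lemma C.1, all but at most $2\omega k$ vertices of $U$ have $\|u_v\|<2\eta$. By (13) and independence, this last event has probability at most
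$$\sum_{l\le2\omega k}\binom kl\delta^{-l}\prod_{v\in U}\pi_v\le b^k\prod_{v\in U}\pi_v .$$
Both events that we have bounded depend only on the $u_v$, so they are independent of the edges in $E$. This proves (11).

**Step 2: counting trees.** Fix $\kappa<1$ with $\kappa^2>b^2\kappa_0$. Consider a tree with $k\le\log^3d$ vertices and at most $q$ leaves, together with a proper assignment of its vertices to the two sides. Sum (11) over its embeddings. The result is at most $2d$ times a product over the vertices of the tree, in which a vertex of degree $r$ on side $\mathsf A$ contributes
$$\frac1d\sum_{v\in\mathsf A}b\,\pi_vw_v^r .$$
The two contributions with $r=2$, one for each side, have product tending to $b^2\kappa_0$.

At most $2q$ vertices of the tree have degree other than $2$, and their degrees are at most $q$. The remaining vertices lie on at most $2q$ paths, along which the sides alternate. Therefore
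$$\mathbb E\big[\mathbf 1_{\mathcal E}\cdot\#\{\text{loose copies of the tree}\}\big]\le C_q\,d\,\kappa^k.\tag{14}$$

**Step 3: components.** Apply (14) to paths with $k_0=\lceil\log^2d\rceil$ vertices. With high probability no such loose path exists. Work on this event and on $\mathcal E$.

A connected graph with at least two cycles contains a theta graph, two cycles sharing one vertex, or two disjoint cycles joined by a path. Each of these consists of a path and two further edges between vertices of that path. By (11) and the calculation in Step 2, the expected number of such loose configurations is at most
$$\sum_{k\le k_0}Cd\,\kappa^k\,k^4(W/d)^2=O(1/d).$$
This proves item 1.

The sum $\sum_{\mathcal C}|\mathcal C|^q$ counts the $q$-tuples of vertices that lie in a common loose component. Each tuple lies in a loose tree with at most $q$ leaves and at most $qk_0$ vertices. There are at most $C_qk^{2q}$ shapes of such a tree on $k$ vertices, and each copy contains at most $k^q$ tuples. By (14), the expected count is at most $\sum_kC_q\,k^{3q}d\,\kappa^k=O(d)$. Markov's inequality proves item 2. ∎

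## C Technical lemma

The following deterministic lemma passes from distances to preceding vectors, which independence controls, to distances to all the other vectors.

**Lemma C.1.** *Let $u_1,\dots,u_k$ be vectors in a Euclidean space, and put $\epsilon=\eta/(3\sqrt k)$. In an ordering of the vectors, call an index a hit if the projection of its vector onto the span of its predecessors has norm at least $\epsilon$. Suppose that every ordering has at most $h$ hits. Then all but at most $2h$ of the indices with $\|u_v\|\ge2\eta$ satisfy*
$$\operatorname{dist}\big(u_v,\operatorname{span}\{u_{v'}:v'\ne v\}\big)\ge\eta .$$

**Proof.** Let $\mathcal N$ be the set of indices that have $\|u_v\|\ge2\eta$ and are not hits in the natural ordering. For $v\in\mathcal N$, let $\tilde u_v$ be the Gram–Schmidt residual of $u_v$ in that ordering. These residuals are orthogonal, and $\|u_v-\tilde u_v\|<\epsilon$.

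Build a second ordering as follows. First list all indices outside $\mathcal N$. Then, as long as some unlisted index would be a hit if listed next, list it. This stage lists at most $h$ indices. Let $\mathcal N'$ be the set of indices still unlisted. It contains all but at most $2h$ of the indices with $\|u_v\|\ge2\eta$.

For $v\in\mathcal N'$, let $u_v^\perp$ be the component of $u_v$ orthogonal to all listed vectors. The stopping rule gives $\|u_v-u_v^\perp\|<\epsilon$, so $\|u_v^\perp-\tilde u_v\|<2\epsilon$. The matrix with columns $(u_v^\perp)_{v\in\mathcal N'}$ therefore has smallest singular value at least
$$(2\eta-\epsilon)-2\epsilon\sqrt k\ge\eta .$$
Each of its columns is thus at distance at least $\eta$ from the span of its other columns. This distance equals the distance from $u_v$ to the span of all the other vectors. ∎
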